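# A Short Proof of the Curvature Integral Formula for Iteration Complexities in SDP and Symmetric Cone Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of a theorem of Kakihara, Ohara and Tsuchiya on Mizuno-Todd-Ye predictor-corrector (MTY-PC) algorithms. The theorem concerns strictly feasible primal-dual pairs of semidefinite or symmetric cone programs whose central path has curvature not identically zero. It says that, as the opening $\beta$ of the neighborhood tends to zero, the number of iterations between two fixed positive duality gaps is asymptotic to the curvature integral divided by $\sqrt\beta$. We observe that each tangent line of the central path, once scaled, lies in the span of one Jordan frame. The distance measure is therefore exactly quadratic along that line, as in linear programming. One Lipschitz estimate and a Riemann sum finish the proof. The argument treats the Monteiro-Zhang and Monteiro-Tsuchiya directions together. An additional lemma removes the regularity assumption on the scalings made in the original proof.

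**Keywords:** interior-point methods, predictor-corrector algorithms, central path, curvature integral, semidefinite programming, Euclidean Jordan algebras

## 1 Introduction

We begin with a primal-dual pair of linear programs (LP),

$$
\begin{array}{lll}
(P) & \min\ c^Tx & \text{s.t. } Ax=b,\ x\ge 0,\\
(D) & \max\ b^Ty & \text{s.t. } A^Ty+s=c,\ s\ge 0.
\end{array}
$$

Its central path consists of the feasible points with $x\circ s=\nu e$, $\nu>0$, where $\circ$ is the componentwise product and $e$ is the vector of ones. The MTY-PC algorithm [6] moves approximately along a tangent of this path until it reaches the boundary of a neighborhood of opening $\beta$, and then recenters. Writing a dot for $\mathrm d/\mathrm d\nu$, we have on the tangent the familiar identity

$$
(x-t\dot x)\circ(s-t\dot s)=(\nu-t)e+t^2\,\dot x\circ\dot s. \tag{1}
$$

Thus the size of $\dot x\circ\dot s$ governs the length of a step.

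Karmarkar [5] proposed studying iteration counts through curvature. The curvature integral for LP is due to Sonnevend, Stoer and Zhao [14]; see also Zhao and Stoer [15]. Monteiro and Tsuchiya [9] proved that it is the limit of $\sqrt\beta$ times the number of MTY-PC iterations. Kakihara, Ohara and Tsuchiya extended this to semidefinite programs (SDP) and symmetric cone programs [3, Theorems 3.7 and 5.11], and interpreted the integral in information geometry [4].

The proof in [3] is the only one we know for these cones. It differentiates a matrix square root twice and analyzes an idealized algorithm. It then compares three Taylor coefficients with those of the actual algorithm, evaluates the curvature in one scaling, and uses a fourth derivative to pass to the other scalings.

Our proof replaces these computations with the observation that (1) survives in every symmetric cone. After scaling, the primal and dual tangent vectors sum to a multiple of the identity. They can therefore be diagonalized together, and the computation on the tangent line is that of LP. Since the resulting formula is exact, Lipschitz continuity suffices to transfer it to the actual predictor step. We use only standard facts on Jordan algebras and the existence and uniqueness of the central path, and no result of [3].

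Several ingredients are inherited. Estimating one step and then forming a Riemann sum is the plan of [9, 3]. The argument that a path with one flat point is straight also comes from these papers. Lemma 3.3 corresponds to Lemmas 3.8 and 3.10 of [3], with a different proof. That proof uses the residual $s-\nu x^{-1}$, familiar from Nesterov and Todd [11], and a standard orthogonality argument (compare [12, Theorem 3.1]).

Section 2 describes the algorithm, and Section 3 proves the theorem of [3]. Section 4 shows that the scalings may be arbitrary, and Section 5 concludes.

## 2 Primal-Dual Algorithms in SDP and Symmetric Cone Programs

Let $V$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$. Let $\Omega$ be the *interior* of its cone of squares, and let $G$ be the group of linear automorphisms of $\Omega$. Put $L_uv=u\circ v$ and $Q_u=2L_u^2-L_{u^2}$. We use the following standard facts [1].

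- **(J1)** Every $u\in V$ can be written as $\sum_{i=1}^r u_ie_i$ for a Jordan frame $e_1,\dots,e_r$, where $\sum e_i=e$. We have $\operatorname{tr}u=\sum u_i$ and $\|u\|^2=\sum u_i^2$, and $u\in\Omega$ if and only if all eigenvalues $u_i$ are positive. In the span of a frame, products and powers are computed coordinatewise, so $Q_uv=u^2\circ v$ there.
- **(J2)** For $x\in\Omega$, the operators $L_x$ and $Q_x$ are self-adjoint and positive definite, and $Q_x^t=Q_{x^t}\in G$ for real $t$. The map $x\mapsto x^t$ is smooth on $\Omega$, and the derivative of $x\mapsto x^{-1}$ is $-Q_x^{-1}$.
- **(J3)** For $g\in G$ and $x\in\Omega$, we have $g^{-*}:=(g^*)^{-1}\in G$, $(gx)^{-1}=g^{-*}x^{-1}$ and $Q_{gx}=gQ_xg^*$.

SDP is the case where $V$ is the space of symmetric matrices, $X\circ S=(XS+SX)/2$, $Q_XU=XUX$, and $gX=PXP^T$ with $P$ nonsingular.

For a surjective linear map $\mathcal A:V\to\mathbb R^m$, consider

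$$
\begin{array}{lll}
(P) & \min\ \langle c,x\rangle & \text{s.t. } \mathcal Ax=b,\ x\in\overline\Omega,\\
(D) & \max\ b^Ty & \text{s.t. } \mathcal A^*y+s=c,\ s\in\overline\Omega.
\end{array}
$$

As $s$ determines $y$, we write points as $w=(x,s)$. Let $\mathcal F^+$ be the set of feasible pairs in $\Omega\times\Omega$, which we assume to be nonempty. It is open in an affine space parallel to

$$
\mathcal T:=\ker\mathcal A\times\operatorname{im}\mathcal A^*.
$$

The two components of any element of $\mathcal T$ are orthogonal.

The normalized duality gap is $\mu(w):=\langle x,s\rangle/r$, and the distance measure is

$$
d(w):=\|Q_{x^{1/2}}s-\mu(w)e\|=\big(\langle s,Q_xs\rangle-r\mu(w)^2\big)^{1/2}. \tag{2}
$$

By (J3), both are invariant under the scalings $(x,s)\mapsto(gx,g^{-*}s)$, $g\in G$. The neighborhood of opening $\beta$ is

$$
\mathcal N(\beta):=\{w\in\mathcal F^+ \mid d(w)\le\beta\mu(w)\}.
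$$

For each $\nu>0$, exactly one point $w_\nu=(x_\nu,s_\nu)\in\mathcal F^+$ satisfies $s_\nu=\nu x_\nu^{-1}$, or equivalently $d(w_\nu)=0$ and $\mu(w_\nu)=\nu$ (see, e.g., [2]). These points form the *central path*.

The derivative of $(x,s)\mapsto s-\nu x^{-1}$ on $\mathcal F^+$ at $w_\nu$ is

$$
H_\nu:\mathcal T\to V,\qquad H_\nu(u,v):=\nu Q_{x_\nu}^{-1}u+v.
$$

If $H_\nu(u,v)=0$, taking the inner product with $u$ gives $u=0$, and then $v=0$. Since $\dim\mathcal T=\dim V$, the map $H_\nu$ is invertible. By the implicit function theorem, the central path is smooth, and its tangent $\dot w_\nu\in\mathcal T$ satisfies

$$
H_\nu\dot w_\nu=x_\nu^{-1}=s_\nu/\nu. \tag{3}
$$

For a scaling $g\in G$, the Monteiro-Zhang (MZ) direction [10] and the Monteiro-Tsuchiya (MT) direction [8] come from linearizing $M(x)s$ with $g$ held fixed, where

$$
M(x):=L_{gx}\,g^{-*}\quad\text{(MZ)},\qquad M(x):=Q_{(gx)^{1/2}}\,g^{-*}\quad\text{(MT)}. \tag{4}
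$$

That is, the predictor direction at $w\in\mathcal F^+$ is the solution $\Delta w=(\Delta x,\Delta s)\in\mathcal T$ of

$$
M'(x)[\Delta x]\,s+M(x)\Delta s=-M(x)s, \tag{5}
$$

where $M'(x)[u]$ is the derivative of $M$ along $u$. In both families $M(x)$ is invertible and smooth in $(g,x)$, and

$$
M(x)x^{-1}=e,\qquad \operatorname{tr}(M(x)s)=\langle x,s\rangle.
$$

Hence the trace of (5) reads $\langle\Delta x,s\rangle+\langle x,\Delta s\rangle=-\langle x,s\rangle$. As $\langle\Delta x,\Delta s\rangle=0$, we get

$$
\mu(w+\alpha\Delta w)=(1-\alpha)\mu(w). \tag{6}
$$

Throughout the paper, $0<\nu_f<\nu_i$ are fixed and $J:=[\nu_f,\nu_i]$.

**MTY-PC Algorithm.** Take $\beta\in(0,1/2]$ and $w^0\in\mathcal N(\beta)$ with $\mu(w^0)=\nu_i$. For $k=0,1,\dots$, as long as $\mu_k:=\mu(w^k)>\nu_f$:

1. Select $g_k\in G$ and one of the two families, and solve (5) at $w^k$ for $\Delta w^k$.
2. Find the largest $\alpha_k\ge0$ for which the segment from $w^k$ to $w^k+\alpha_k\Delta w^k$ lies in $\mathcal N(\beta)$.
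3. Take as $w^{k+1}$ any point of $\mathcal N(\beta^2)$ with the same duality gap as $w^k+\alpha_k\Delta w^k$.

We write $\#_{PD}(\nu_i,\nu_f,\beta)$ for the number of iterations.

## 3 Curvature Integrals and Iteration Complexity

Following [3], define the squared curvature and the curvature integral by

$$
h(\nu):=\big\|(Q_{x_\nu}^{-1/2}\dot x_\nu)\circ(Q_{s_\nu}^{-1/2}\dot s_\nu)\big\|,\qquad
I_{PD}(\nu_f,\nu_i):=\int_{\nu_f}^{\nu_i}h(\nu)^{1/2}\,\mathrm d\nu. \tag{7}
$$

In SDP, $h=\|(X^{-1/2}\dot XX^{-1/2})\circ(S^{-1/2}\dot SS^{-1/2})\|_F$.

**Theorem 3.1.** *Suppose that $h\not\equiv0$ and that the scalings $g_k$ lie in a compact subset of $G$ independent of $\beta$. Then the algorithm is well defined for all sufficiently small $\beta$, and*

$$
\#_{PD}(\nu_i,\nu_f,\beta)=\frac{I_{PD}(\nu_f,\nu_i)}{\sqrt\beta}+\mathcal O(1), \tag{8}
$$

*uniformly in $w^0$ and in the choices made by the algorithm. In particular,*

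$$
\lim_{\beta\downarrow0}\frac{I_{PD}(\nu_f,\nu_i)/\sqrt\beta}{\#_{PD}(\nu_i,\nu_f,\beta)}=1.
$$

Both hypotheses are present in [3]. The first is imposed in Remarks 3.1 and 5.1 there, and it is necessary because otherwise $I_{PD}=0$. The second holds there because the scaling is taken to be a continuous function of the iterate on a compact region (see the paragraph before Definition 3.2 of [3]).

In this section, the constants in $\mathcal O(\cdot)$ and the meaning of "small" depend only on the problem data, on $J$ and on the compact set of scalings.

The proof has two ingredients. Lemma 3.2 computes $d$ exactly on tangent lines. Lemma 3.3, proved independently at the end of the section, shows that for small $\varepsilon$, every $w\in\mathcal N(\varepsilon)$ with $\nu=\mu(w)\in J$ has a unique predictor direction, and

$$
w=w_\nu+\mathcal O(\varepsilon),\qquad \Delta w=-\nu\dot w_\nu+\mathcal O(\varepsilon). \tag{9}
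$$

**Lemma 3.2.**

*i) Whenever $w_\nu-t\dot w_\nu\in\Omega\times\Omega$, this point has duality gap $\nu-t$, and*

$$
d(w_\nu-t\dot w_\nu)=\nu\,h(\nu)\,t^2. \tag{10}
$$

*ii) If $h$ vanishes at one point, then $h\equiv0$.*

*Proof.* i) Put

$$
p:=Q_{x_\nu}^{-1/2}\dot x_\nu,\qquad q:=Q_{s_\nu}^{-1/2}\dot s_\nu=\nu^{-1}Q_{x_\nu}^{1/2}\dot s_\nu.
$$

Then $\langle p,q\rangle=0$, and applying $\nu^{-1}Q_{x_\nu}^{1/2}$ to (3) gives

$$
p+q=e/\nu.
$$

So $e$, $p$ and $q$ all lie in the span of a Jordan frame of $p$. The scaling $g=Q_{x_\nu}^{-1/2}$ preserves $\mu$ and $d$, and it sends $w_\nu-t\dot w_\nu$ to $(\tilde x,\tilde s)=(e-tp,\ \nu(e-tq))$. By (J1),

$$
Q_{\tilde x^{1/2}}\tilde s=\tilde x\circ\tilde s=(\nu-t)e+\nu t^2\,p\circ q.
$$

Since $p\circ q$ has trace $0$ and norm $h(\nu)$, both claims follow.

ii) If $p\circ q=0$, then every eigenvalue of $p$ and of $q$ is $0$ or $1/\nu$. Hence $\tilde x,\tilde s\in\Omega$ for all $t<\nu$, and i) gives $w_\nu-t\dot w_\nu=w_{\nu-t}$ for these $t$. The whole central path is thus a half-line, and (10), applied at each of its points, gives $h\equiv0$. □

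*Proof of Theorem 3.1.* By Lemma 3.2 ii), $h^{1/2}$ is positive on $J$, and hence smooth there. Fix $\tau\in(0,\nu_f)$ so small that the compact set

$$
\{w_\nu-t\dot w_\nu\mid \nu\in J,\ 0\le t\le\tau\}
$$

lies in $\Omega\times\Omega$. Being the norm of a smooth map, $d$ is Lipschitz on a neighborhood of this set.

Consider an iterate with $\mu_k\in J$. It lies in $\mathcal N(\varepsilon_k)$, where $\varepsilon_0:=\beta$ and $\varepsilon_k:=\beta^2$ for $k\ge1$. By (9),

$$
w(t):=w^k+\frac{t}{\mu_k}\Delta w^k=w_{\mu_k}-t\dot w_{\mu_k}+\mathcal O(\varepsilon_k)\qquad(0\le t\le\tau).
$$

For small $\beta$ these points are strictly feasible, and (6) and (10) give

$$
\mu(w(t))=\mu_k-t,\qquad d(w(t))=\mu_kh(\mu_k)t^2+\mathcal O(\varepsilon_k).
$$

As $\min_Jh>0$, we have $w(\tau)\notin\mathcal N(\beta)$ for small $\beta$. The predictor therefore stops at $t_k:=\mu_k-\mu_{k+1}\in[0,\tau)$, and $d(w(t_k))=\beta(\mu_k-t_k)$ by continuity. Dividing by $\mu_k$, we obtain

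$$
h(\mu_k)\,t_k^2=\beta+\mathcal O(\beta t_k+\varepsilon_k). \tag{11}
$$

This shows that $t_k=\mathcal O(\sqrt\beta)$ for every $k$. For $k\ge1$, the right side of (11) is then $\beta+\mathcal O(\beta^{3/2})$, so

$$
h(\mu_k)^{1/2}\,t_k=\sqrt\beta+\mathcal O(\beta). \tag{12}
$$

For small $\beta$, it follows that the algorithm stops after a finite number $K\ge2$ of iterations.

For $1\le k\le K-2$, the integral of $h^{1/2}$ over $[\mu_{k+1},\mu_k]\subset J$ differs from the left side of (12) by $\mathcal O(t_k^2)=\mathcal O(\beta)$. The rest of $J$ has length at most $t_0+t_{K-1}=\mathcal O(\sqrt\beta)$. Summing, we get

$$
I_{PD}(\nu_f,\nu_i)=(K-2)\sqrt\beta\,\big(1+\mathcal O(\sqrt\beta)\big)+\mathcal O(\sqrt\beta).
$$

Solving for $K$ gives (8), and the limit follows because $I_{PD}(\nu_f,\nu_i)>0$. □

**Remark 3.1.** The intermediate theorems of [3] express the squared curvature as $\|W''\|/(2\nu)$, where $W''$ is the second derivative of $W=Q_{(gx)^{1/2}}g^{-*}s$ along the tangent line. By (10) and the invariance of $d$, the smooth function $t\mapsto W(w_\nu-t\dot w_\nu)-(\nu-t)e$ has norm $\nu h(\nu)t^2$. Thus $\|W''\|/(2\nu)=h(\nu)$ for every $g$, and Theorem 3.1 contains those versions too.

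It remains to prove (9).

**Lemma 3.3.** *Let $\varepsilon>0$ be sufficiently small, let $w\in\mathcal N(\varepsilon)$ with $\nu=\mu(w)\in J$, and let $g$ lie in the given compact set of scalings. Then:*

*i) $w=w_\nu+\mathcal O(\varepsilon)$;*

*ii) equation (5) has a unique solution $\Delta w\in\mathcal T$, and $\Delta w=-\nu\dot w_\nu+\mathcal O(\varepsilon)$.*

*Proof.* i) Put

$$
R:=\nu^{-1}Q_x^{1/2}s-e,\qquad z:=Q_x^{-1/2}x_\nu\in\Omega,\qquad \delta:=\|z-e\|.
$$

Then $\|R\|\le\varepsilon$, and $Q_x^{1/2}s_\nu=\nu z^{-1}$ by (J3). Since $w_\nu-w\in\mathcal T$,

$$
0=\langle x_\nu-x,\ s_\nu-s\rangle=\nu\langle z-e,\ z^{-1}-e-R\rangle.
$$

The eigenvalues $z_j$ of $z$ lie in $(0,1+\delta]$, so

$$
\frac{\delta^2}{1+\delta}\le\sum_j\frac{(z_j-1)^2}{z_j}=\langle z-e,\ e-z^{-1}\rangle=-\langle z-e,R\rangle\le\delta\varepsilon.
$$

For $\varepsilon\le1/4$, this gives $\delta\le2\varepsilon\le1/2$. Then $2x_\nu-x=Q_x^{1/2}(2z-e)\in\overline\Omega$, so $\|x\|\le\operatorname{tr}x\le2\operatorname{tr}x_\nu=\mathcal O(1)$. Consequently

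$$
x_\nu-x=Q_x^{1/2}(z-e)=\mathcal O(\varepsilon).
$$

In particular, $x$ stays in a fixed compact subset of $\Omega$ for small $\varepsilon$. Hence

$$
\rho:=s-\nu x^{-1}=\nu Q_x^{-1/2}R=\mathcal O(\varepsilon),
$$

and $s=\nu x^{-1}+\rho=s_\nu+\mathcal O(\varepsilon)$.

ii) Define the bilinear map

$$
B_{g,x}(u,v):=M(x)^{-1}M'(x)[u]\,v.
$$

Differentiating $M(x)x^{-1}=e$ gives $B_{g,x}(u,x^{-1})=Q_x^{-1}u$. Apply $M(x)^{-1}$ to (5) and substitute $s=\nu x^{-1}+\rho$ on the left. We obtain the equivalent equation

$$
\nu Q_x^{-1}\Delta x+\Delta s+B_{g,x}(\Delta x,\rho)=-s. \tag{13}
$$

Since $(g,x)$ ranges over a compact set, $\|B_{g,x}\|=\mathcal O(1)$. By i), equation (13) therefore has the form

$$
\big(H_\nu+\mathcal O(\varepsilon)\big)\Delta w=-s_\nu+\mathcal O(\varepsilon).
$$

The inverse $H_\nu^{-1}$ is bounded on $J$. For small $\varepsilon$ there is thus a unique solution, and by (3) it equals $-H_\nu^{-1}s_\nu+\mathcal O(\varepsilon)=-\nu\dot w_\nu+\mathcal O(\varepsilon)$. □

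## 4 Notes on the Extension to Arbitrary Scalings

The theorem of [3] is now proved. This section shows that its assumption on the scalings can be dropped. Estimates independent of the scaling are known in SDP from Monteiro [7] for the MZ family and from Monteiro and Tsuchiya [8] for the MT family. Schmieta and Alizadeh [13] carried the former analysis to cones arising from associative algebras. Lemma 4.2 is an estimate of the same kind for all symmetric cones, with a constant that depends on the rank.

**Theorem 4.1.** *If $h\not\equiv0$, the conclusions of Theorem 3.1 hold for arbitrary $g_k\in G$, with constants depending only on the problem data and $J$.*

We need one more standard fact, the Peirce decomposition [1, Chapter IV].

- **(J4)** A Jordan frame $e_1,\dots,e_r$ splits $V$ into orthogonal subspaces $V_{ij}=V_{ji}$, $1\le i\le j\le r$. For $u=\sum u_ie_i$, the operators $L_u$ and $Q_u$ act on $V_{ij}$ as the scalars $(u_i+u_j)/2$ and $u_iu_j$. The product of two subspaces with no common index is zero. Moreover, $V_{jk}\circ V_{ik}\subset V_{ij}$ for $i\ne j$, and $V_{ik}\circ V_{ik}\subset V_{ii}+V_{kk}$.

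The formula for $L_u$ shows in particular that $\|u\circ v\|\le\|u\|\,\|v\|$.

**Lemma 4.2.** *In both families, for all $g\in G$, $x\in\Omega$ and $u,v\in V$,*

$$
\|Q_x^{1/2}B_{g,x}(u,v)\|\le r(r+1)\,\|Q_x^{-1/2}u\|\,\|Q_x^{1/2}v\|. \tag{14}
$$

*Proof.* By (4), we have $g^{-*}B_{g,x}(u,v)=B_{\mathrm{id},gx}(gu,g^{-*}v)$. By (J3), replacing $(g,x,u,v)$ with $(\mathrm{id},gx,gu,g^{-*}v)$ then leaves the three norms in (14) unchanged. So assume $g=\mathrm{id}$.

Write $\xi:=x^{1/2}=\sum\xi_ie_i$ and $C(p,q):=Q_\xi B_{\mathrm{id},x}(Q_\xi p,Q_\xi^{-1}q)$. We must show that $\|C(p,q)\|\le r(r+1)\|p\|\|q\|$ for all $p,q\in V$. Differentiating (4) gives

$$
\begin{array}{ll}
C(p,q)=Q_\xi L_x^{-1}\big(Q_\xi p\circ Q_\xi^{-1}q\big) & \text{(MZ)},\\[3pt]
C(p,q)=2\big(L_\xi L_\eta+L_\eta L_\xi-L_{\xi\circ\eta}\big)Q_\xi^{-1}q,\quad \eta:=(2L_\xi)^{-1}Q_\xi p & \text{(MT)}.
\end{array}
$$

Suppose first that each of $p$ and $q$ lies in a single Peirce subspace. By (J4), each Peirce component of $C(p,q)$ is a scalar multiple of the same component of $p\circ q$. For a nonzero component, we can choose indices, not necessarily distinct, so that $p\in V_{jk}$, $q\in V_{ik}$, and the component lies in $V_{ij}$. The scalar is then

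$$
\xi_i\xi_j\cdot\frac{2}{\xi_i^2+\xi_j^2}\cdot\frac{\xi_j\xi_k}{\xi_i\xi_k}=\frac{2\xi_j^2}{\xi_i^2+\xi_j^2}\qquad\text{(MZ)},
$$

$$
\big[(\xi_i+\xi_j)+(\xi_i+\xi_k)-(\xi_j+\xi_k)\big]\cdot\frac{\xi_j\xi_k}{\xi_j+\xi_k}\cdot\frac1{\xi_i\xi_k}=\frac{2\xi_j}{\xi_j+\xi_k}\qquad\text{(MT)}.
$$

Both numbers lie in $(0,2)$, so $\|C(p,q)\|\le2\|p\circ q\|\le2\|p\|\|q\|$.

For general $p$ and $q$, expand each into its $r(r+1)/2$ orthogonal components. The triangle and Cauchy-Schwarz inequalities give the claim. □

*Proof of Theorem 4.1.* Section 3 used compactness of the set of scalings only to obtain $\|B_{g,x}\|=\mathcal O(1)$ in Lemma 3.3 ii). There $x$ lies in a fixed compact subset of $\Omega$, so (14) gives this bound uniformly in $g\in G$. □

## 5 Conclusions

For strictly feasible primal-dual pairs of symmetric cone programs with $h\not\equiv0$, and for fixed $0<\nu_f<\nu_i$, we have shown that

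$$
\#_{PD}(\nu_i,\nu_f,\beta)=I_{PD}(\nu_f,\nu_i)/\sqrt\beta+\mathcal O(1)\qquad(\beta\downarrow0)
$$

for MZ and MT directions with any scalings. The error constant depends on the problem and on the interval. The identity $d(w_\nu-t\dot w_\nu)=\nu h(\nu)t^2$ supplies the formula for the curvature, its independence of the scaling, the fact that it vanishes everywhere or nowhere, and the leading term of the step length.
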